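\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\m}{\boldsymbol{m}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\dl}{\boldsymbol{\delta}}

\title{Fundamental Limits on Node Size for Oblivious Updates under Linear MDS Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A storage node that has missed a few modifications of the data can be updated \textit{obliviously}, by downloading from helper nodes that do not know which symbols changed. Under a linear MDS code of dimension $k$, an update from $k$ helpers after one modification is known to cost $2k$ symbols, and nodes that hold two symbols attain this cost. Using more helpers lowers the download, as it does in the repair of a failed node. Optimal repair, however, needs nodes of size exponential in $k$. We ask how large the nodes must be for optimal oblivious updates.

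With $d=k+r-1$ helpers, at most $t$ modifications, and nodes of at least $2t$ symbols, every one-way zero-error protocol for a linear MDS code downloads at least $2td/r$ symbols. Suppose that $k\geq3$, that $r\geq 2$ divides $2t$, that there are $n\leq 2d$ nodes, and that the field is a sufficiently large prime field. We prove that the smallest node size at which this bound is met exactly is $\Theta\big(t+kt/(r\log_r 2t)\big)$, even when non-linear protocols are allowed. For one modification and $n=k+2$, the download is $k+1$ symbols, and the smallest node size lies between $\lceil k/2\rceil$ and $\lceil k/2\rceil+2$. In this last setting, with linear protocols, we also give asymptotically matching bounds on the extra download that smaller nodes incur.
\end{abstract}

\section{Introduction}
Distributed storage systems commonly protect their data with Maximum-Distance-Separable (MDS) codes. A message is spread over $n$ nodes so that any $k$ of them determine it, and each node holds a fraction $1/k$ of its size. The number $A$ of field symbols in a node is the \textit{node size}, or sub-packetization. It fixes the smallest message that the code can store, and designers prefer to keep it small.

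A node that is offline while the message is modified comes back \textit{stale}. Nakkiran, Shah and Rashmi~\cite{nsr} proposed updating such a node \textit{obliviously}, from helpers that hold only their current contents and keep no record of the changes. For linear MDS codes and one modified symbol, they showed that an update from $k$ helpers costs exactly $2k$ symbols. Their code works for every $A\geq2$, so node size plays no role in their result.

Node size does play a role in the repair of a node that has lost everything. With $d=k+r-1$ helpers, repair needs a download of at least $Ad/r$ symbols~\cite{dimakis}. This bound is met at node size $r^{\lceil n/(r+1)\rceil}$~\cite{lwhy}; see also~\cite{wtb}. Alrabiah and Guruswami~\cite{ag}, improving on~\cite{twb,gtc}, proved that meeting it by linear repair requires $A\geq\exp((k-1)/(4r))$.

A stale node can also gain from extra helpers. We will see that after $t$ modifications its optimal download is $2td/r$ symbols, so that for $t=1$ a single extra helper lowers the cost from $2k$ to $k+1$. This raises a question: \textit{how large must the nodes be for this saving to be possible?} The bounds for repair do not answer it. A stale node needs to learn only $2t$ symbols about its new contents, and the rest of the node is space that the code designer may use freely.

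Other work on oblivious updates has taken different directions. Prakash and M\'edard~\cite{pm} showed that a single sender needs $2t$ symbols to update a linear function of rank at least $2t$. They also report a longer version of~\cite{nsr} on single-symbol updates in regenerating codes, which we have not seen. Updates of caches are studied in~\cite{gkn}, and updates from $k$ entangled helpers in~\cite{dubey}. We know of no earlier bound on the node size needed for optimal oblivious updates.

In this paper we determine this node size up to an absolute constant. For $k\geq3$, $r\geq2$ dividing $2t$, $n\leq 2d$, and large prime fields, it is
\[
\Theta\Big(t+\frac{kt}{r\log_r 2t}\Big).
\]
Thus for fixed $t$ and $r$ it grows linearly in $k$. When $k$ is large it grows more slowly than $t$, so a code that tolerates many modifications needs less space per modification.

We first bound the download, and show that a protocol meeting the bound must be linear over the prime field (Section~\ref{sec:download}). We then prove the lower bound on node size, which is the main step (Section~\ref{sec:size}). Over a field of size $p^e$ it holds with $\log_r 2et$ in place of $\log_r 2t$. Next we give systematic codes that match it over prime fields (Section~\ref{sec:codes}). Finally, for $t=1$, $n=k+2$ and linear protocols, we show that node size $A$ costs a download of about $k+k/(2A)$ symbols when $1\ll A\ll k$ (Section~\ref{sec:small}).

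\section{Problem Description}
\subsection{Problem Setting}
The message is a vector $\m\in\F_q^B$, where $B=kA$. Node $j\in[n]$ stores $\x_j=G_j\m\in\F_q^A$, and the contents of any $k$ nodes determine $\m$. Hence, for a set $K$ of $k$ nodes and a node $h\notin K$,
\begin{equation}\label{eq:T}
\x_h=\sum_{j\in K}T_{h,j}\x_j
\end{equation}
for some $(A\times A)$ matrices $T_{h,j}$. Each $T_{h,j}$ is invertible, since otherwise a non-zero codeword would vanish on $k$ nodes.

The message changes from $\m$ to $\m'$, with $d_H(\m,\m')\leq t$, while node $s$ is offline. Node $s$ then contacts a set $D$ of $d$ updated nodes, where $k\leq d\leq n-1$. Helper $j$ returns $f_j(G_j\m')$. The function $f_j$ is arbitrary and may depend on $s$ and $D$. From this \textit{transcript} and its stale contents $G_s\m$, node $s$ must compute $G_s\m'$, for all such $\m$ and $\m'$. Writing $|f_j|$ for the size of the range of $f_j$, we say that helper $j$ sends $\log_q|f_j|$ symbols. The \textit{download} is the sum over the helpers. The protocol is \textit{linear over a subfield} $\F\subseteq\F_q$ if the fibers of each $f_j$ are the cosets of an $\F$-subspace, which we call the kernel of $f_j$.

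Throughout, we put
\[
r:=d-k+1,\qquad b:=2t/r,
\]
and assume that $b$ is an integer and that $A\geq2t$. For $t=1$ the latter is the assumption $A\geq2$ of~\cite{nsr}. A code is \textit{optimal} if every node can be updated from every set of $d$ other nodes with a download of $db$ symbols. We write $A^*$ for the smallest node size of an optimal code with given $n,k,d,t$ and $q$.

\textit{Notational conventions:} We write $[n]=\{1,\ldots,n\}$, $d_H$ for Hamming distance, and $\psi|_U$ for the restriction of a map $\psi$ to a subspace $U$. The weight of a vector is the number of its non-zero entries.

\subsection{Example}
Let $t=1$, $k\geq2$, $n=k+2$, $d=k+1$, $A=n$ and $q>B$. Write $x_{j,a}$ for the $a$th symbol of node $j$, with indices modulo $n$. Choose distinct $\lambda_1,\ldots,\lambda_n\in\F_q$, and impose for each $a$ the two checks
\[
\sum_j x_{j,a}=0,\qquad \sum_j\lambda_jx_{j,a}+x_{a,a+1}=0 .
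\]
These are $n$ stripes of a Reed--Solomon code, each carrying one `piggyback' in the sense of~\cite{piggy}. If nodes $i$ and $j$ are erased, the stripes $a\notin\{i,j\}$ can be decoded first, and then stripes $i$ and $j$ in a suitable order. So the code is MDS.

In each stripe $a$, the symbols $x_{a,a}$, $x_{a-1,a}$ and $k-2$ others can be chosen freely. Fill these $B$ positions with the sums $\sigma_u=\sum_{i}\alpha_i^u m_i$, $0\leq u<B$, where the $\alpha_i$ are distinct and non-zero. Do so in such a way that $x_{s,s}=\sigma_{2s-2}$ and $x_{s,s+1}=\sigma_{2s-1}$.

A stale node $s$ downloads the $s$th symbol of every other node. The two checks of stripe $s$ give it the new values of $x_{s,s}$ and $x_{s,s+1}$. If $m_i$ changed by $\delta\neq0$, these differ from the old values by $\delta\alpha_i^{2s-2}$ and $\delta\alpha_i^{2s-1}$. As in~\cite{nsr}, the ratio reveals $i$, and then $\delta$ follows.

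For $k=40$ the download is $41$ symbols rather than $80$, at node size $42$. The repair-optimal code of~\cite{lwhy} has node size $2^{14}$. We will show that over large prime fields node size $22$ suffices and node size $19$ does not.

\section{Lower Bounds on Download}\label{sec:download}
This section bounds the download and describes the protocols that meet the bound. The first theorem combines the confusion argument of~\cite{nsr,pm} with the cut-set argument of~\cite{dimakis}. For a transcript $\tau$, let $P_\tau$ be the set of values $G_s\m'$ over all messages $\m'$ that produce $\tau$.

\begin{theorem}\label{thm:download}
Under a linear MDS code with $A\geq 2t$, any $r$ helpers together send at least $2t$ symbols, and the download is at least $db$. If $k\geq2$ and the download equals $db$, then every helper sends exactly $b$ symbols.
\end{theorem}
\begin{IEEEproof}
Choose $2t$ linearly independent columns of $G_s$, and let $Y$ be their span. Suppose that $\m'$ and $\m''$ both produce $\tau$ and that $G_s\m'-G_s\m''\in Y$. This difference equals $G_s(\dl'-\dl'')$ for some $\dl',\dl''$ of weight at most $t$. The modifications $\m'-\dl'\to\m'$ and $\m''-\dl''\to\m''$ then give node $s$ the same stale contents and the same transcript. Hence $G_s\m'=G_s\m''$. So $P_\tau$ meets each coset of $Y$ at most once, and
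\begin{equation}\label{eq:P}
|P_\tau|\leq q^{A-2t}.
\end{equation}

Take $J\subseteq D$ of size $r$, and fix the contents of the other $k-1$ helpers. The contents of node $s$ can still take all $q^A$ values, while the transcript takes at most $\prod_{h\in J}|f_h|$ values. By~\eqref{eq:P}, this product is at least $q^{2t}$. Averaging over $J$ gives the bound $db$. Equality forces equality for every $J$. When $k\geq2$ we have $r<d$, and exchanging one element of $J$ shows that all $|f_j|$ are equal.
\end{IEEEproof}

\begin{lemma}\label{lem:tight}
Suppose that a set $J$ of $r$ helpers sends exactly $2t$ symbols. Let $I=D\setminus J$, and use~\eqref{eq:T} with $K=I\cup\{s\}$. Choose any fiber $C_j$ of $f_j$ for each $j\in D$, and let $\tau$ be the corresponding tuple of values. Then $|P_\tau|=q^{A-2t}$, and for every choice of $\x_j\in C_j$ $(j\in I)$,
\[
P_\tau=\Big\{\x: T_{h,s}\x+\sum_{j\in I}T_{h,j}\x_j\in C_h\ \text{for all } h\in J\Big\}.
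\]
\end{lemma}
\begin{IEEEproof}
The set on the right is contained in $P_\tau$. As the fibers $(C_h)_{h\in J}$ vary, we obtain $q^{2t}$ such sets, and they partition $\F_q^A$. By~\eqref{eq:P}, each has exactly $q^{A-2t}$ elements and equals the corresponding $P_\tau$.
\end{IEEEproof}

The next lemma allows us to treat non-linear protocols. For the complete repair of Reed--Solomon codes, the same rigidity was shown by Li~\cite{li}; see also~\cite{ct}.

\begin{lemma}\label{lem:additive}
If $k\geq3$, then every protocol with download $db$ is linear over the prime field $\F_p\subseteq\F_q$.
\end{lemma}
\begin{IEEEproof}
Lemma~\ref{lem:tight} applies to every $J$. It shows that, for $h\in J$ and arbitrary fibers, a translate of $\sum_{j\in I}T_{h,j}C_j$ lies in $C_h$. In particular $|C_j|\leq|C_h|$. Any two distinct helpers can play the roles of $j$ and $h$, so all fibers of all helpers have the same size.

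Given a helper $j$, choose $J$ with $j\in I$. Fix $h\in J$, an index $i\in I\setminus\{j\}$, and a fiber $C_i$. Let $X'=T_{h,i}C_i$, and let $X=T_{h,j}C_j$ for an arbitrary fiber $C_j$. Then $|X+X'|\leq|X|=|X'|$, so $X+\x=X+X'$ for every $\x\in X'$. Thus the additive stabilizer of $X$ contains $X'-X'$. This stabilizer has at most $|X|=|X'|$ elements. It therefore equals $X'-X'$, and $X$ is one of its cosets. Since $X'$ does not depend on $C_j$, all fibers of $f_j$ are cosets of one additive subgroup.
\end{IEEEproof}

\section{Lower Bounds on Node Size}\label{sec:size}
This section proves the following bound. The encoding is linear, but the protocols are arbitrary.

\begin{theorem}\label{thm:size}
Let $k\geq3$, let $r\geq2$ divide $2t$, and let $q=p^e$ with $p$ prime. Every optimal linear MDS code satisfies
\begin{equation}\label{eq:size}
A\geq\frac bL\Big(k-1-\frac{(k-1)e^2b^2-1}{r^L}\Big)
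\end{equation}
for every integer $L\geq1$. In particular,
\begin{equation}\label{eq:simple}
A\geq\frac{(k-1)\,t}{2r\log_r(2et)} .
\end{equation}
If the protocols are linear over $\F_q$, both bounds hold with $e$ replaced by $1$.
\end{theorem}

\subsection{From Protocols to Subspaces}
Let $\beta\geq1$. A sequence $S_1,\ldots,S_N$ of $\beta$-dimensional subspaces of a vector space $V$ is an \textit{$(r,\beta)$-family} if there are linear maps $\Phi_{i,h}:V\to V$, for $i\in[N]$ and $h\in[r]$, such that
\begin{itemize}
\item[(F1)] $\Phi_{i,h}S_j\subseteq S_j$ whenever $j\neq i$;
\item[(F2)] $\dim\sum_{h}\Phi_{i,h}S_i=r\beta$ for every $i$.
\end{itemize}
It is an \textit{ordered} family if (F1) is required only for $j<i$.

The subspace families that govern repair~\cite{twb,ag} have $\dim V=r\beta$. For us $\dim V$ may be much larger. The next lemma adapts the reduction of~\cite{twb} to this situation.

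\begin{lemma}\label{lem:reduce}
Let $\F$ be a subfield with $[\F_q:\F]=e$. Take $d+1$ nodes, consisting of a set $J$ of $r$ nodes and the nodes $K=\{0,1,\ldots,k-1\}$, and let $1\leq N\leq k-1$. Suppose that each $s\in[N]$ can be updated from the other $d$ nodes by an $\F$-linear protocol in which every node of $J\cup\{0\}\cup\{s+1,\ldots,N\}$ sends exactly $b$ symbols. Then an $\F$-space of dimension $eA$ contains an ordered $(r,eb)$-family of $N$ subspaces.
\end{lemma}
\begin{IEEEproof}
Change the basis in each node $h\in J$ so that $T_{h,0}$ is the identity. Fix $h_0\in J$, and put $\Theta_{j,h}=T_{h,j}T_{h_0,j}^{-1}$ for $j\in[N]$ and $h\in J$.

Fix $s$, and let $H_j$ be the kernel of helper $j$ in the protocol for $s$. Apply Lemma~\ref{lem:tight} with $C_j=H_j$, and write $P$ for the resulting set $P_\tau$. Since $0\in P$, we get $T_{h,j}H_j\subseteq H_h$ for all $h\in J$ and $j\in K\setminus\{s\}$. Equality holds if $j$ sends $b$ symbols, since the two sides then have the same size. Taking $j=0$ shows that the $H_h$, $h\in J$, all equal one subspace $H^{(s)}$, of $\F$-codimension $eb$. Taking $s<j\leq N$ gives
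\[
\Theta_{j,h}H^{(s)}=H^{(s)} .
\]
Lemma~\ref{lem:tight} with all $\x_j=0$ also shows that
\[
\bigcap_{h\in J}\Theta_{s,h}^{-1}H^{(s)}=T_{h_0,s}P ,
\]
which has $\F$-codimension $2te=reb$.

Let $V$ be the $\F$-dual of $\F_q^A$. Let $S_s$ be the annihilator of $H^{(s)}$, and let $\Phi_{j,h}(\varphi)=\varphi\circ\Theta_{j,h}$. Taking annihilators in the two displays gives the ordered form of (F1), and (F2).
\end{IEEEproof}

\subsection{A Bound on Subspace Families}
Following~\cite{ag}, we consider the linear maps that preserve the first $i$ subspaces. The proof in~\cite{ag} tracks the dimension of this space of maps, and relies on the images of each $S_i$ filling $V$. We instead restrict the maps to a chain of subspaces that records how many times $V$ has been covered. Each new $S_i$ moves part of $V$ one level up the chain, and on that part the dimension of the space of restricted maps falls by a factor $r$. This dimension starts at $\beta^2$ or less, so few steps can reach a level much above $2\log_r\beta$, however large $V$ is.

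\begin{lemma}\label{lem:family}
If a space $V$ over any field contains an ordered $(r,\beta)$-family of $N\geq1$ subspaces, then for every integer $L\geq1$,
\[
L\dim V\geq\beta\Big(N-\frac{N\beta^2-1}{r^L}\Big).
\]
\end{lemma}
\begin{IEEEproof}
For $0\leq i\leq N$, let $E_i$ be the algebra of linear maps $\psi:V\to V$ with $\psi S_j\subseteq S_j$ for all $j\leq i$. For a subspace $U$, put
\[
\rho_i(U)=\dim\{\psi|_U:\psi\in E_i\}.
\]
Clearly $\rho_i(S_i)\leq\beta^2$. Since $E_i$ contains the identity, $\rho_i(U)\geq1$ whenever $U\neq0$. We need two further properties.

First,
\begin{equation}\label{eq:drop}
r\rho_i(X)\leq\rho_{i-1}(X)\qquad\text{for } X\subseteq S_i .
\end{equation}
To see this, take $\psi_1,\ldots,\psi_r\in E_i$. The map $\sum_h\Phi_{i,h}\psi_h$ lies in $E_{i-1}$. Each $\psi_h$ sends $X$ into $S_i$. By (F2), the sum therefore vanishes on $X$ only if every $\psi_h$ does. This proves~\eqref{eq:drop}.

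Second, for all subspaces $U$ and $X$,
\begin{equation}\label{eq:sub}
\rho_i(U+X)-\rho_i(X)\leq\rho_{i-1}(U)-\rho_{i-1}(U\cap X).
\end{equation}
By rank--nullity, the left side is the dimension of $\{\psi|_U:\psi\in E_i,\ \psi|_X=0\}$. The right side is the dimension of $\{\psi|_U:\psi\in E_{i-1},\ \psi|_{U\cap X}=0\}$, which contains the former space.

We now build the chain. Put $U_i^0=V$ for all $i$, and $U_0^j=0$ for $j\in[L]$. For $i\geq1$, define
\begin{align*}
X_i^j&=S_i\cap U_{i-1}^j &&(0\leq j\leq L),\\
U_i^j&=U_{i-1}^j+X_i^{j-1} &&(1\leq j\leq L).
\end{align*}
By induction on $i$, we have $U_i^0\supseteq U_i^1\supseteq\cdots\supseteq U_i^L$. Hence $U_{i-1}^j\cap X_i^{j-1}=X_i^j$, and
\[
\dim U_i^j-\dim U_{i-1}^j=\dim X_i^{j-1}-\dim X_i^j .
\]
Let $\nu$ be the number of indices $i$ with $X_i^L\neq0$. Summing over $j$ and $i$, and using $X_i^0=S_i$, gives
\begin{equation}\label{eq:count}
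L\dim V\geq\sum_{i=1}^N(\beta-\dim X_i^L)\geq\beta(N-\nu).
\end{equation}

It remains to bound $\nu$. Apply~\eqref{eq:sub} with $U=U_{i-1}^j$ and $X=X_i^{j-1}$, and then apply~\eqref{eq:drop} to $X_i^j$. This yields
\[
\rho_i(U_i^j)-\rho_{i-1}(U_{i-1}^j)\leq\rho_i(X_i^{j-1})-r\rho_i(X_i^j).
\]
Multiply by $r^{j-1}$ and sum over $j\in[L]$. The right side telescopes. With $\Lambda_i=\sum_{j=1}^Lr^{j-1}\rho_i(U_i^j)$, we obtain
\[
\Lambda_i-\Lambda_{i-1}\leq\rho_i(S_i)-r^L\rho_i(X_i^L).
\]
Now $\Lambda_0=0$, and $\Lambda_N\geq1$ because $U_N^1\supseteq S_1$. Summing over $i$ gives $1\leq N\beta^2-r^L\nu$. Substituting this into~\eqref{eq:count} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:size}]
Take any $d+1$ nodes. By Theorem~\ref{thm:download} and Lemma~\ref{lem:additive}, the hypothesis of Lemma~\ref{lem:reduce} holds with $\F=\F_p$ and $N=k-1$. If the protocols are $\F_q$-linear, it holds with $\F=\F_q$. Lemma~\ref{lem:family} with $\beta=eb$ and $\dim V=eA$ gives~\eqref{eq:size}.

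Now take $L=\lceil\log_r(2e^2b^2)\rceil$. The bracket in~\eqref{eq:size} is then at least $(k-1)/2$, and $L\leq2\log_r(2et)$. This gives~\eqref{eq:simple}.
\end{IEEEproof}

When $A=2t$, the transcript alone determines the new contents, by~\eqref{eq:P}. The problem is then one of repair, and over prime fields~\eqref{eq:simple} gives back an exponential bound of the kind proved in~\cite{ag}.

Two features of the theorem cannot be removed. Some dependence on $e$ is necessary: for suitable very large $e$, the Reed--Solomon codes of~\cite{tyb} are repaired optimally, so $2t$ stripes of such a code give $A=2t$. It also matters that the download equals $db$ exactly, since non-linear repair of Reed--Solomon codes approaches the cut-set bound as the prime $q$ grows~\cite{ct}.

\section{MDS Codes Achieving Lower Bounds}\label{sec:codes}
This section constructs optimal codes whose node size matches Theorem~\ref{thm:size} up to a constant factor, over prime fields and for $n\leq 2d$. Let $r\geq2$, and write $2t=\sum_{\mu=1}^Mc_\mu r^\mu$ in base $r$, where $M=\lfloor\log_r2t\rfloor$. Put
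\[
A_0:=\sum_{\mu=1}^Mc_\mu r^\mu\Big\lceil\frac n{(r+1)\mu}\Big\rceil .
\]

\subsection{Encoding}
We begin with the subspaces. The tensor family in the next proof is that of Wang, Tamo and Bruck~\cite{wtb}, in the form given in~\cite{ag}. The idea is to give each small group of nodes its own copy of it.

\begin{lemma}\label{lem:exist}
Over any field, every space of dimension at least $A_0$ contains an $(r,b)$-family of $n$ subspaces. For every $g\geq1$, every space of dimension at least $g(r-1)+1$ contains an $(r,1)$-family of $gr$ subspaces.
\end{lemma}
\begin{IEEEproof}
Families in spaces $V'$ and $V''$ combine in $V'\oplus V''$ in two ways. Families with the same $\beta$ can be \textit{concatenated}, by extending each map by zero. Families with the same $N$ can be \textit{added} member by member, using the maps $\Phi'_{i,h}\oplus\Phi''_{i,h}$, and this adds their values of $\beta$. We may also discard members or enlarge the space.

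Let $z_1,\ldots,z_r$ be a basis of $\F^r$, and let $z_{r+1}=-\sum_{a\leq r}z_a$. For each $a\in[r+1]$, consider the $r$ coordinate projections in the basis $\{z_c:c\neq a\}$. They preserve the lines $\F z_c$ for $c\neq a$, and send $z_a$ to $r$ independent vectors.

In $(\F^r)^{\otimes\mu}$, for $u\in[\mu]$ and $a\in[r+1]$, take the subspace obtained by replacing the $u$th factor by $\F z_a$. Let the projections above act on that factor. This is an $(r,r^{\mu-1})$-family of $(r+1)\mu$ subspaces. Concatenate $\lceil n/((r+1)\mu)\rceil$ copies of it and keep $n$ members. Adding $c_\mu$ copies of the result, for each $\mu$, proves the first claim.

For the second claim, let $V$ be spanned by vectors $z$ and $z_{u,a}$, for $u\in[g]$ and $a\in[r]$, subject only to the relations $\sum_az_{u,a}=z$. Then $\dim V=g(r-1)+1$. Take the lines $\F z_{u,a}$. For fixed $(u,a)$, the space $V$ is the direct sum of $r$ summands: the lines $\F z_{u,c}$ with $c\neq a$, and the span of $z$ and all $z_{u',c}$ with $u'\neq u$. Every other line of the family lies in one summand, while $z_{u,a}$ has a non-zero component in each. So the $r$ projections satisfy (F1) and (F2).
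\end{IEEEproof}

Now let $S_1,\ldots,S_n$ be an $(r,b)$-family in $V=\F_q^A$. For $j\in[n]$ and $h\in[n-k]$, let $\Psi_{j,h}$ be a linear combination of the identity and $\Phi_{j,1},\ldots,\Phi_{j,r}$. For $v=(v_1,\ldots,v_{n-k})\in V^{n-k}$, put $\pi_j(v)=\sum_h\Psi_{j,h}v_h$. The codewords are the tuples $(\x_1,\ldots,\x_n)$ with
\begin{equation}\label{eq:checks}
\sum_{j=1}^n\pi_j(v)^T\x_j=0\qquad\text{for all }v\in V^{n-k}.
\end{equation}
We choose the coefficients of the $\Psi_{j,h}$ so that:
\begin{itemize}
\item[(a)] for every set $J$ of $n-k$ nodes, $v\mapsto(\pi_j(v))_{j\in J}$ is a bijection of $V^{n-k}$;
\item[(b)] for every stale node $s$ and helper set $D$, the map $v\mapsto(\pi_j(v))_{j\notin D}$ is injective on $S_s^{\,n-k}$.
\end{itemize}

Each of these conditions can be met on its own. For (a), let the maps $\pi_j$, $j\in J$, read off the $n-k$ components of $v$. For (b), let $\pi_s(v)=\sum_{h\leq r}\Phi_{s,h}v_h$, and let the other $n-k-r$ nodes outside $D$ read off the remaining components. Injectivity then follows from (F2). So each condition follows from the non-vanishing of a minor that is a non-zero polynomial in the coefficients. The number and degrees of these polynomials do not depend on $q$. By the Schwartz--Zippel lemma, all the conditions hold together when $q$ is large enough. Condition (a) makes the code MDS.

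Fix $s$ and $D$. By (F1), $\pi_j$ maps $S_s^{\,n-k}$ into $S_s$ for every $j\neq s$. Hence the vectors $v\in S_s^{\,n-k}$ with $\pi_j(v)=0$ for all $j\notin D\cup\{s\}$ form a space of dimension at least
\[
(n-k)b-(n-k-r)b=2t .
\]
Choose independent vectors $v^{(1)},\ldots,v^{(2t)}$ in this space. Let $W_{s,D}$ be the $(2t\times A)$ matrix with rows $\pi_s(v^{(u)})^T$. By (b), it has rank $2t$.

Finally, split the message into blocks $\m_1,\ldots,\m_k$ of $A$ symbols, and set $\x_j=Q_j\m_j$ for $j\in[k]$. This defines the matrices $G_j$. We choose invertible matrices $Q_j$ so that:
\begin{itemize}
\item[(c)] for all $s$ and $D$, and all $\dl$ of weight at most $2t$, $W_{s,D}G_s\dl=0$ implies $G_s\dl=0$.
\end{itemize}
For $s\leq k$, it suffices that any $2t$ columns of $W_{s,D}Q_s$ be independent. For $s>k$, it suffices that the same hold for
\[
W_{s,D}G_s=\big[\,W_{s,D}T_{s,1}Q_1\ \cdots\ W_{s,D}T_{s,k}Q_k\,\big].
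\]
In both cases, each column is the image of a separate column of variables under a surjection onto $\F_q^{2t}$. So every $(2t\times2t)$ minor is a non-zero polynomial in the entries of the $Q_j$, and (c) holds for some choice when $q$ is large. A node $j\leq k$ may store $\m_j$ in place of $Q_j\m_j$, which makes the code systematic.

\subsection{Oblivious Update Algorithm and Performance}
\begin{theorem}\label{thm:codes}
Let $r\geq2$ divide $2t$. Suppose that $A\geq A_0$, or that $r=2t$ and $A\geq(r-1)\lceil n/r\rceil+1$. For every sufficiently large prime power $q$, there is an optimal systematic linear MDS code of node size $A$ with $\F_q$-linear protocols. Moreover,
\begin{equation}\label{eq:A0}
A_0\leq2t+\Big(1+\frac8M\Big)\frac{2nt}{(r+1)M}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Take the code above, with a family from Lemma~\ref{lem:exist}, and run Algorithm~\ref{alg}. Each helper sends $b$ symbols. Step 1 is possible because $\pi_j(v^{(u)})\in S_s$, and Step 2 is~\eqref{eq:checks}. In Step 4 a solution exists, namely $\m'-\m$. Any other solution differs from this one by a vector of weight at most $2t$. By (c), Step 5 therefore yields $G_s\m'$.

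For~\eqref{eq:A0}, note that $A_0\leq2t+\frac n{r+1}\sum_\mu c_\mu r^\mu/\mu$. For $1\leq j<M$ we have $(j+1)(M-j)\geq M$, and so
\[
\frac1{M-j}-\frac1M\leq\frac{j(j+1)}{M^2}.
\]
It follows that
\[
\sum_\mu\frac{c_\mu r^\mu}\mu-\frac{2t}M\leq\frac{r^M}{M^2}\sum_{j\geq1}\frac{(r-1)j(j+1)}{r^j}.
\]
The last sum equals $2r^2/(r-1)^2\leq8$, and $r^M\leq2t$.
\end{IEEEproof}

\begin{algorithm}[t]
\caption{Oblivious Update from $d$ Helpers}\label{alg}
\textbf{Updated nodes:} Each node $j\in D$ returns the inner products of $\x'_j=G_j\m'$ with a fixed basis of $S_s$.

\smallskip
\textbf{Stale node:} Node $s$, holding $\x_s=G_s\m$, proceeds as follows.
\begin{enumerate}
\item Compute $y_{j,u}=\pi_j(v^{(u)})^T\x'_j$ for $j\in D$ and $u\in[2t]$.
\item Form $W_{s,D}\x'_s$, whose $u$th entry is $-\sum_{j\in D}y_{j,u}$.
\item Compute $\boldsymbol{\sigma}=W_{s,D}\x'_s-W_{s,D}\x_s$.
\item Find any $\dl$ of weight at most $t$ with $W_{s,D}G_s\dl=\boldsymbol{\sigma}$.
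\item Replace $\x_s$ by $\x_s+G_s\dl$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $k\geq3$, let $r\geq2$ divide $2t$, and let $q$ be a prime that is sufficiently large in terms of $n$ and $t$.
\begin{itemize}
\item[(i)] If $n\leq2d$, then, with absolute implied constants,
\[
A^*=\Theta\Big(t+\frac{kt}{r\log_r2t}\Big).
\]
\item[(ii)] If $n=d+1$ and $r=2t$, then $A^*=(1-1/r)k+O(r)$. For $t=1$ and $n=k+2$,
\[
\lceil k/2\rceil\leq A^*\leq\lceil k/2\rceil+2 .
\]
\item[(iii)] If $n=d+1$, $r$ is fixed, $t\to\infty$ and $k/\log t\to\infty$, then
\[
\frac{1-o(1)}r\leq\frac{A^*\log_rt}{kt}\leq\frac{2+o(1)}{r+1}.
\]
\end{itemize}
If protocols are required to be $\F_q$-linear, the same statements hold for all sufficiently large prime powers $q$.
\end{theorem}
\begin{IEEEproof}
For (i), the lower bound is~\eqref{eq:simple} together with $A\geq2t$. The upper bound is~\eqref{eq:A0}, since $n\leq2(k+r)$ and $M\geq\frac12\log_r2t$.

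For (ii), take $e=b=L=1$ in~\eqref{eq:size}. With Theorem~\ref{thm:codes}, this gives
\[
k-1-\frac{k-2}r\leq A^*\leq(r-1)\Big\lceil\frac{k+r}r\Big\rceil+1 .
\]

For (iii), use~\eqref{eq:A0}, and use~\eqref{eq:size} with $L=\lceil2\log_rb+\log_r\log_rb\rceil$.
\end{IEEEproof}

\section{Single-Symbol Updates with Smaller Nodes}\label{sec:small}
This section considers nodes that may be too small for an optimal code. We take $t=1$, $n=k+2$ and $d=k+1$, and allow only $\F_q$-linear protocols. Let $\gamma(A)$ be the least number such that, for some linear MDS code of node size $A$, every node can be updated with a download of at most $\gamma(A)$ symbols. The case $A=2$ is a repair problem, studied in~\cite{wu}.

\begin{theorem}\label{thm:small}
In this setting, for $A\geq2$ and sufficiently large $q$,
\[
k+\frac n{2A+2}\leq\gamma(A)\leq k+\Big\lceil\frac n{2A-2}\Big\rceil .
\]
\end{theorem}
\begin{IEEEproof}
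We begin with the lower bound. If some helper sends nothing, then by Theorem~\ref{thm:download} each of the other $k$ helpers sends at least two symbols, and $2k\geq k+n/6$. So assume that all helpers send at least one symbol. Call a helper \textit{heavy for} $s$ if it sends at least two symbols to $s$. Let $w$ be the largest number of heavy helpers of any node. Some node then downloads at least $k+1+w$ symbols.

Order the nodes at random, and keep each node that comes after all its heavy helpers. A node is kept with probability at least $1/(w+1)$. So for some order, the number $R$ of kept nodes is at least $n/(w+1)$. Every kept node sends exactly one symbol to each earlier kept node.

If $R\geq4$, apply Lemma~\ref{lem:reduce} with $\F=\F_q$, using the last three kept nodes as $J\cup\{0\}$ and the others, in order, as $1,\ldots,N$. This gives an ordered $(2,1)$-family of $N=R-3$ lines in dimension $A$. Lemma~\ref{lem:family} with $L=1$ gives $N\leq2A-1$. Thus $R\leq2A+2$ in all cases, and $w+1\geq n/(2A+2)$.

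For the upper bound, we share each subspace among several nodes, as is done for repair in~\cite{rtge}. Lemma~\ref{lem:exist} gives a $(2,1)$-family of $2A-2$ lines in $\F_q^A$. Assign the lines, with their maps, to the $n$ nodes as evenly as possible, and carry out the construction of Section~\ref{sec:codes}. Since $n-k=r$, every node other than $s$ is a helper. Conditions (a)--(c) can then be met as before, and the matrices $W_{s,D}$ have rank two, without any use of (F1).

A helper whose line differs from that of $s$ sends one symbol, by (F1). A helper $j$ with the same line sends the two symbols $y_{j,1}$ and $y_{j,2}$ of Algorithm~\ref{alg}. There are at most $\lceil n/(2A-2)\rceil-1$ helpers of the second kind.
\end{IEEEproof}

\section{Summary and Open Problems}
We asked how large the nodes of a linear MDS code must be for oblivious updates from more than $k$ helpers to have the least possible download. Over large prime fields, for $k\geq3$, $r\geq 2$ dividing $2t$, and $n\leq2d$, the answer is of order $t+kt/(r\log_r2t)$. The exponential node size of repair arises only when the number of modifications is itself close to exponential in $k/r$. For one modification and two parity nodes, the answer is $k/2$ up to an additive constant.

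Several questions remain. The two constants in Theorem~\ref{thm:main}(iii) differ by a factor $2r/(r+1)$. Closing this gap in favor of the construction would parallel the conjecture on repair made in~\cite{ag}. We have not determined $A^*$ when $n$ is much larger than $d$, or for non-linear protocols over fields of large extension degree. Theorem~\ref{thm:small} treats only $t=1$, and the corresponding tradeoff for many modifications is open. Finally, apart from the example, our codes rely on large fields and generic coefficients, and we have not given a fast procedure for Step 4 of Algorithm~\ref{alg}. Explicit codes with the same node size and efficient decoding would be of practical interest.

\end{document}
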